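# A Short Convergence Proof for the DC Proximal Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that limit points of the DC proximal Newton algorithm of Rakotomamonjy, Flamary and Gasso are stationary. The proof compares the solutions of the subproblems with one fixed point. Near a non-stationary limit, this comparison forces the line search both to reject and to accept the same step. The original statement puts no upper bound on the Hessian approximations and, read literally, is false. We prove it whenever these matrices are bounded along the convergent subsequence, which covers exact Hessians and L-BFGS, and we do so without a Lipschitz assumption. Under the original hypotheses, the same argument only needs the reciprocals of their norms to have an infinite sum along that subsequence. An example shows that this growth condition is sharp.

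## I. Introduction

Sparse learning often leads to minimizing a smooth loss plus a non-smooth penalty, each a difference of convex (DC) functions. For such problems, Rakotomamonjy, Flamary and Gasso [1] extended the proximal Newton method [2] by linearizing the concave parts. Their main result [1, Proposition 1] asserts that every limit point of the iterates is stationary. Its hypotheses are that the convex part of the loss has a Lipschitz gradient and that the Hessian approximations satisfy $H_k\succeq mI$ with $m>0$.

Some control of $H_k$ from above is tacit in this assertion. The proof in [1] shows that the directions $\Delta x_k$ tend to zero and then discards the term $H_k\Delta x_k$ in a limit. For arbitrary $H_k\succeq mI$, both this step and the conclusion fail. The later theorem of Nakayama et al. [3] assumes $mI\preceq H_k\preceq MI$ explicitly.

Proposition 1 below proves the corrected statement, under weaker hypotheses, from two elementary inequalities. Proposition 2 settles how fast $H_k$ may grow under the hypotheses printed in [1].

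Section II recalls the algorithm and discusses earlier proofs. Section III contains the analysis, Section IV gives counterexamples, and Section V concludes.

## II. DC proximal Newton algorithm

The problem is

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+h(x),\qquad f=f_1-f_2,\quad h=h_1-h_2. \tag{1}$$

The four functions $f_1,f_2,h_1,h_2$ are convex. The functions $f_1,f_2$ are continuously differentiable on $\mathbb R^d$. The function $h_1$ is proper and lower semi-continuous, and may take the value $+\infty$. As in [3], $h_2$ is real-valued, hence continuous, so that $h_1-h_2$ is defined everywhere. Section IV-B shows why this reading is needed.

The assumptions of [1] imply ours, since $f_2=f_1-f$ and $h_1=h+h_2$. We do not need second derivatives, lower bounds on $f$ and $h$, or continuity of $h$ on its domain.

### A. Optimization scheme

Start from $x_0\in\operatorname{dom}F$. At iteration $k$, choose any $z_k\in\partial h_2(x_k)$ and a symmetric matrix $H_k\succeq mI$, where $m>0$ is fixed. Set

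$$v_k=\nabla f(x_k)-z_k,\qquad \ell_k(y)=v_k^\top(y-x_k)+h_1(y)-h_1(x_k).$$

The function $\ell_k$ is convex and vanishes at $x_k$. The direction $\Delta x_k$ and the predicted change $D_k$ are given by

$$x_k+\Delta x_k=\arg\min_y\ \ell_k(y)+\tfrac12(y-x_k)^\top H_k(y-x_k),\qquad D_k=\ell_k(x_k+\Delta x_k). \tag{2}$$

Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. The next iterate is $x_{k+1}=x_k+t_k\Delta x_k$, where $t_k$ is the first $t$ among $1,\beta,\beta^2,\dots$ such that

$$F(x_k+t\Delta x_k)-F(x_k)\le\alpha tD_k. \tag{3}$$

A step violating (3) is called *rejected*. The reduction factor is not specified in [1]. Our proofs also apply if it varies in a compact subset of $(0,1)$.

### B. Choice of the metric

In [1], $H_k$ is the Hessian of $f_1$ or an approximation of it, and the experiments use L-BFGS. Write $\|H_k\|$ for the spectral norm, and suppose that $\nabla f_1$ is $L$-Lipschitz.

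Exact Hessians then have norm at most $L$, so any approximations with bounded error are bounded. The L-BFGS matrices are bounded too, and the full BFGS matrices satisfy $\|H_k\|\le\|H_0\|+kL$. The Appendix recalls why.

### C. Related works

The closest result, and the shortest earlier proof we know for the DC problem, is that of Nakayama, Narushima and Yabe [3, Lemmas 1–2 and Theorem 2], who also allow inexact subproblems. Like [1], they bound the step sizes from below, deduce that $\Delta x_k\to0$, and take limits in the optimality condition of (2).

For convex regularizers, Tseng and Yun [4] and Bonettini et al. [5] already dispense with Lipschitz gradients. The proof in [5] goes through continuity of the proximal map and a fixed-point description of stationarity. Ochs, Fadili and Brox [6] extend that work to abstract model functions. Table I compares the intermediate results used.

**Table I.** Ingredients of the stationarity proofs.

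| Ingredient | [1] | [3] | [5] ($h_2=0$) | Proposition 1 |
|---|---|---|---|---|
| Optimality condition of the subproblem | yes | yes | yes | no |
| Quadratic upper bound on the loss | yes | yes | no | no |
| Uniform lower bound on the step sizes | yes | yes | no | no |
| Convergence of the directions to zero | yes | yes | yes | no |
| Closed graph of $\partial h_1$, or continuity of the proximal map | yes | yes | yes | no |

The two devices we use instead are known. Testing subproblems at a fixed point appears in the analysis of majorization methods without line search by Razaviyayn, Hong and Luo [7, Theorem 1]. Examining the last rejected step is the classical treatment of Armijo's rule; see [8, Proposition 1.2.1], [5, Proposition 4.1] and [6, Proposition 20]. Our simplification is that one comparison, inequality (8) below, supplies everything the rejected-step argument needs. Growth conditions like that of Proposition 2 come from the trust-region work of Powell [9] and Toint [10].

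## III. Analysis

We use the notion of stationarity of [1].

**Definition 1.** A point $x^\star$ is *stationary* for (1) if $0\in\nabla f(x^\star)+\partial h_1(x^\star)-\partial h_2(x^\star)$.

The direction and the line search each contribute one inequality.

**Lemma 1.** *For every $y\in\mathbb R^d$,*

$$D_k+\tfrac m2\|\Delta x_k\|^2\le\ell_k(y)+\tfrac12\|H_k\|\,\|y-x_k\|^2. \tag{4}$$

*In particular $D_k\le0$. If $t\in(0,1]$ is rejected, then*

$$(1-\alpha)|D_k|<\|\nabla f_1(x_k+t\Delta x_k)-\nabla f_1(x_k)\|\,\|\Delta x_k\|. \tag{5}$$

*Proof:* Comparing the minimizer in (2) with $y$ gives (4), and $y=x_k$ gives $D_k\le0$. Put $x_+=x_k+t\Delta x_k$. By convexity,

$$\begin{aligned}
f_1(x_+)-f_1(x_k)&\le t\,\nabla f_1(x_+)^\top\Delta x_k,\\
h_1(x_+)-h_1(x_k)&\le t\,\big(h_1(x_k+\Delta x_k)-h_1(x_k)\big),\\
(f_2+h_2)(x_k)-(f_2+h_2)(x_+)&\le-t\,(\nabla f_2(x_k)+z_k)^\top\Delta x_k.
\end{aligned}$$

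If $t$ is rejected, the left sides add up to more than $\alpha tD_k$. The right sides add up to $tD_k+t(\nabla f_1(x_+)-\nabla f_1(x_k))^\top\Delta x_k$. This gives (5). $\square$

The line search therefore terminates. Otherwise, letting $t\to0$ in (5) would give $D_k=0$. Then (4) with $y=x_k$ would give $\Delta x_k=0$, and (5) would read $0<0$.

We can now prove the main result.

**Proposition 1.** *Suppose that $x_k\to x^\star$ along an infinite index set $\mathcal K$, and that $\|H_k\|\le M$ for $k\in\mathcal K$. Then $x^\star$ is stationary.*

*Proof:* Suppose not. All limits are taken along $\mathcal K$.

The values $F(x_k)$ are non-increasing and $F$ is lower semi-continuous, so $F(x^\star)\le F(x_k)$ for all $k$. Hence $h_1(x^\star)$ is finite, and summing (3) gives

$$\sum_k t_k|D_k|<\infty. \tag{6}$$

The $z_k$, $k\in\mathcal K$, are bounded, because $\|z_k\|\le\max_{\|u\|\le1}h_2(x_k+u)-h_2(x_k)$. Shrink $\mathcal K$ so that $z_k\to z$. Taking limits in the subgradient inequality gives $z\in\partial h_2(x^\star)$.

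Put $v=\nabla f(x^\star)-z=\lim v_k$. As $x^\star$ is not stationary, $-v\notin\partial h_1(x^\star)$. This means that the convex function

$$\ell(y)=v^\top(y-x^\star)+h_1(y)-h_1(x^\star)$$

is negative at some $y_0$. At $y=x^\star+\theta(y_0-x^\star)$ with $\theta\in(0,1]$, we have $\ell(y)\le\theta\ell(y_0)$, while $\|y-x^\star\|^2$ is of order $\theta^2$. We can thus fix $y$ with $\ell(y)+\frac M2\|y-x^\star\|^2<0$. Lower semi-continuity of $h_1$ gives $\limsup\ell_k(y)\le\ell(y)$. So for some $\delta>0$ and all large $k\in\mathcal K$,

$$\ell_k(y)+\tfrac M2\|y-x_k\|^2\le-\delta. \tag{7}$$

Inserting this $y$ in (4), we obtain

$$|D_k|\ \ge\ \delta+\tfrac m2\|\Delta x_k\|^2\ \ge\ \sqrt{2m\delta}\,\|\Delta x_k\|. \tag{8}$$

By (6) and (8), $t_k\to0$ and $t_k\Delta x_k\to0$. So for large $k\in\mathcal K$ the step $s_k=t_k/\beta$ was tried and rejected, and both $x_k$ and $x_k+s_k\Delta x_k$ tend to $x^\star$. Since $\nabla f_1$ is continuous, (5) gives $|D_k|<\varepsilon_k\|\Delta x_k\|$ with $\varepsilon_k\to0$. This contradicts (8). $\square$

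The Lipschitz hypothesis of [1] has not been used. With it, the metrics may be unbounded, since it is enough to move the comparison point closer to $x_k$.

**Proposition 2.** *Suppose that $\nabla f_1$ is $L$-Lipschitz and that $x_k\to x^\star$ along an infinite index set $\mathcal K$. Then $x^\star$ is stationary or $\sum_{k\in\mathcal K}1/\|H_k\|<\infty$.*

*Proof:* Suppose that neither holds, and put $\theta_k=m/\|H_k\|\in(0,1]$. The derivations of (6) and (7) did not use the bound on $H_k$. Since $\sum_{k\in\mathcal K}\theta_k=\infty$, (6) lets us shrink $\mathcal K$ so that $t_k|D_k|/\theta_k\to0$. Shrinking it again, we obtain $y$ and $\delta$ satisfying (7) with $M=m$.

Apply (4) at the point $x_k+\theta_k(y-x_k)$. By convexity of $\ell_k$,

$$D_k+\tfrac m2\|\Delta x_k\|^2\le\theta_k\Big(\ell_k(y)+\tfrac m2\|y-x_k\|^2\Big)\le-\theta_k\delta.$$

Thus $|D_k|\ge\theta_k\delta$, so $t_k\to0$ and $s_k=t_k/\beta$ is eventually rejected. The same display and (5) now give

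$$(1-\alpha)\tfrac m2\|\Delta x_k\|^2\le(1-\alpha)|D_k|<Ls_k\|\Delta x_k\|^2,$$

which is impossible as $s_k\to0$. $\square$

Combining the two propositions with Section II-B gives the following.

**Corollary 1.** *Under the hypotheses of [1, Proposition 1], every limit point of $\{x_k\}$ is stationary whenever $\{H_k\}$ is bounded. This includes exact Hessians, approximations with bounded error, and L-BFGS. With full BFGS updates, if $\{x_k\}$ converges, its limit is stationary.*

## IV. Examples

### A. The growth condition is sharp

Let $M_k\ge m$ be any numbers with $\sum_k1/M_k<\infty$. In dimension one, take $f=f_1=mx^2/4$, $f_2=h_1=h_2=0$, $x_0=1$ and $H_k=M_k$. Every hypothesis printed in [1] for its Proposition 1 holds. We have

$$\Delta x_k=-\frac{m}{2M_k}x_k,\qquad D_k=-M_k(\Delta x_k)^2,$$

$$F(x_k+\Delta x_k)-F(x_k)=D_k+\tfrac m4(\Delta x_k)^2\le\tfrac34D_k.$$

The unit step is always accepted, so

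$$x_k\to\prod_{j\ge0}\Big(1-\frac m{2M_j}\Big)>0,$$

whereas the only stationary point is $0$. For instance, $m=2$ and $H_k=(k+2)^2$ give $x_k=\frac{k+2}{2(k+1)}\to\frac12$.

Thus every sequence of norms with summable reciprocals occurs in a counterexample. A similar example appears in [5, after Theorem 4.1] for inexactly solved subproblems.

### B. The function $h_2$ cannot be allowed infinite values

Suppose that we allowed them, with $\infty-\infty=\infty$. Take $f=f_1=(x+1)^2/2$, and let $h_1=h_2$ equal $-\sqrt x$ for $x\ge0$ and $+\infty$ otherwise. Let $H_k=1$ and $x_0=1$. For $x_k>0$, the minimizer $y$ in (2) is positive and satisfies

$$\frac1{2\sqrt y}=\frac1{2\sqrt{x_k}}+1+y.$$

Convexity gives $D_k\le(v_k+h_1'(y))\Delta x_k=-(\Delta x_k)^2$, and so

$$F(y)-F(x_k)\le D_k+\tfrac12(\Delta x_k)^2\le\tfrac12D_k.$$

Hence $x_{k+1}=y$ and $x_k\to0$. Both subdifferentials are empty at $0$, so this limit does not satisfy Definition 1.

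## V. Conclusions

Stationarity of the limit points of the DC proximal Newton algorithm follows from one comparison point and one rejected step. For bounded metrics, a continuous gradient suffices. For a Lipschitz gradient, it suffices that $\sum1/\|H_k\|$ diverge along the subsequence, and the statement of [1] fails without such a condition.

We have not considered the separate Kurdyka–Łojasiewicz result in the appendix of [1]. Nor do we decide whether all limit points of a non-convergent full BFGS sequence are stationary.

## VI. Appendix

### Bounds on the quasi-Newton matrices

These standard estimates (compare [11]) are used only to identify the cases in Corollary 1. Let $s=x_{j+1}-x_j$ and $u=\nabla f_1(x_{j+1})-\nabla f_1(x_j)$. The BFGS update of $H\succ0$, skipped when $u^\top s=0$, is the positive definite matrix

$$H^+=H-\frac{Hss^\top H}{s^\top Hs}+\frac{uu^\top}{u^\top s}.$$

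For a convex function on $\mathbb R^d$ with $L$-Lipschitz gradient, one has $\|u\|^2\le L\,u^\top s$ [12, Theorem 2.1.5]. Hence $H^+\preceq H+LI$, and full BFGS satisfies $\|H_k\|\le\|H_0\|+kL$.

L-BFGS with memory $p$ applies at most $p$ updates to a matrix $\gamma_kI$, so $\|H_k\|\le\gamma_k+pL$. The usual choices of $\gamma_k$, a constant or the latest ratio $\|u\|^2/u^\top s\le L$, are bounded.
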